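\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\tO}{\tilde O}
\newcommand{\fmw}{\mathsf{fmw}}
\newcommand{\tw}{\mathsf{tw}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cert}{\mathcal C_{\Box}}

\title{Joins via Fractional Matchings:\\ Certificate Bounds that are Tight for Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce the fractional matching width $\fmw(Q)$ of a join query $Q$. For every fixed $Q$ over indexed relations, we give a deterministic algorithm that runs in time $|\cert|^{\fmw(Q)}+Z$, up to factors polylogarithmic in the domain size. Here $\cert$ is a smallest gap box certificate and $Z$ is the output size. The Tetris algorithm of Abo Khamis, Ngo, R\'e and Rudra has exponents $w+1$ for treewidth $w$ and $n/2$ for $n\ge2$ attributes. Our exponent is never larger than either, and on some families of queries it is asymptotically half of the better one. For every query and every $\epsilon>0$, we also construct instances that need general resolution proofs of length $|\cert|^{\fmw(Q)-\epsilon}$, and instances whose output needs a factorised representation of that size. Our algorithms match both exponents. Thus $\fmw(Q)$ is the exact certificate exponent of $Q$ for geometric resolution, for general resolution, and for factorised representations over the bits of the attributes.
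\end{abstract}

\section{Introduction}

The worst-case cost of a join is usually described by a width of the query. Acyclic queries take linear time~\cite{Yan81}, and general queries can be evaluated with the fractional hypertree width~\cite{GM06} or the submodular width~\cite{Marx13,PANDA} in the exponent of the input size. These bounds take no account of indices, which often let an algorithm skip most of the data.

Abo Khamis, Ngo, R\'e and Rudra~\cite{Tetris}, building on~\cite{NNRR}, developed a model that does. An index is viewed as a collection of \emph{gap boxes}, which are regions free of tuples. The output of the join is the set of points in no gap box. A \emph{certificate} is a set of gap boxes that covers all the other points. The size of a smallest certificate $\cert$, which can be far below the input size, measures the difficulty of the instance. Their Tetris algorithm runs in time $\tO(|\cert|^{w+1}+Z)$ on queries of treewidth $w$, and in time $\tO(|\cert|+Z)$ when $w=1$. With load balancing it runs in time $\tO(|\cert|^{n/2}+Z)$ on $n\ge2$ attributes, and in time $\tO(|\cert|^{(B+1)/2}+Z)$ if every block (biconnected component) of the query has at most $B$ attributes. To our knowledge these are still the best published exponents for general box certificates.

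That paper leaves three questions open. Which notion of fractional cover governs certificate bounds? Do the size bounds for factorised representations~\cite{OZ15} have a certificate version? Can general resolution, which is stronger than the geometric resolution of Tetris, beat $|\cert|^{n/2}$? We address all three with one parameter.

The idea is to separate attributes \emph{fractionally}. Suppose that $M$ boxes constrain attributes $x$ and $y$. Split $x$ into about $M^{s_x}$ intervals, and within each of them split $y$ into about $M^{s_y}$ intervals. If $s_x+s_y\ge1$, this can be done so that, inside any resulting cell, no box constrains both attributes. Hence the exponent needed to separate a set of edges of the query is its fractional \emph{vertex} cover number, or equivalently its fractional matching number. Our width $\fmw$ is the cost of the best way to take the query apart by such separations.

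\begin{example}
Consider the cycle query on $x_1,\dots,x_6$. The bounds above give exponent $3$. Sweep around the cycle, and at step $i$ separate the three sets $\{x_1,\dots,x_{i-1}\}$, $\{x_i\}$ and $\{x_{i+1},\dots,x_6\}$. Weight $1$ on $x_1$ and on $x_i$ covers all edges between them. To reach the next step, a tree decomposition uses the bag $\{x_1,x_i,x_{i+1}\}$, of weight $3$. We instead slide the weight from $x_i$ to $x_{i+1}$ in about $\log M$ small steps. The edge $x_ix_{i+1}$ stays covered, and the total weight stays $2$. (For a cycle with a known certificate, conditioning on $x_1$ also gives exponent $2$. Sliding applies to every query.)
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Query graph & Exponent in \cite{Tetris} & $\fmw$\\
\hline\hline
forest & $1$ & $1$\\
clique on $n\ge2$ attributes & $n/2$ & $n/2$\\
cycle of length at least $6$ & $3$ & $2$\\
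$p\times m$ grid, $3\le p\le m$ & $p+1$ & $\le p$\\
blocks of size at most $B$, $B\ge 3$ & $(B+1)/2$ & $\le B/2$\\
chain of $b$-cliques, $b\ge5$ & $b$ & $\le b/2+2$\\
treewidth $w\ge2$ & $w+1$ & $\le w+1$, sometimes equal\\
\hline
\end{tabular}
\caption{Exponents of $|\cert|$ (see Proposition~\ref{prop:values}). A chain has at least three cliques. Consecutive cliques share two attributes, and all other pairs are disjoint.}
\label{tab}
\end{table}

Our first contribution is an algorithm with runtime $\tO(|\cert|^{\fmw(Q)}+Z)$ for every fixed query $Q$. Table~\ref{tab} compares it with Tetris. In fact we prove more (Theorem~\ref{thm:main}). If $\cB$ is the set of all gap boxes, the runtime is
\[
\tO\Bigl(\min_{\cC\subseteq\cB}\ \bigl\{|\cC|^{\fmw(\cC)}+Z(\cC)\bigr\}\Bigr).
\]
Here $Z(\cC)$ counts the points that $\cC$ leaves uncovered, and $\fmw(\cC)$ is the width of the part of the query that $\cC$ uses. The algorithm does not know $\cC$. It therefore also benefits from incomplete certificates, and from certificates confined to an easy subquery.

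Our second contribution is a matching lower bound for \emph{every} query. General resolution needs length $|\cert|^{\fmw(Q)-\epsilon}$ on suitable instances (Theorem~\ref{thm:res}). The resolution lower bounds of~\cite{Tetris} concern particular queries and geometric resolution only, and their hard clique instances are easy for general resolution. For cliques, our theorem rules out any polynomial improvement on $|\cert|^{n/2}$ by general resolution.

Finally, the output has a factorised representation of size $\tO(|\cert|^{\fmw(Q)})$ over the bits of the attributes, and this exponent is also optimal for every query (Corollary~\ref{cor:join} and Theorem~\ref{thm:fact}).

Both lower bounds are unconditional, but they apply to these models and not to arbitrary algorithms. As in~\cite{Tetris}, a hard instance specifies the indices as well as the data.

\section{Related Work}

\paragraph*{Certificates and worst-case widths}
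Alway, Blais and Salihoglu~\cite{ABS21} choose indices and domain orders that make $\cert$ small. They then run Tetris, and our algorithm can take its place. For indices that follow one global attribute order, further bounds are known~\cite{NNRR,Tetris}; we do not subsume them. Bounds in terms of the input size~\cite{PANDA,Jaguar,BG26} are incomparable with ours. For example, the $4$-cycle has submodular width $3/2$ and fractional matching width $2$.

\paragraph*{Klee's measure problem}
Overmars and Yap~\cite{OY91} partition space into $O(M^{n/2})$ cells in which each of $M$ boxes constrains at most one coordinate; see also Chan~\cite{Chan13}. Our cells are a weighted dyadic form of their construction, and also extend the balanced partitions of~\cite{Tetris}. What we add is a family of such partitions, each separating only some pairs of coordinates, that fit together along a tree.

\paragraph*{Maximum matching width}
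Vatshelle's maximum matching width~\cite{Vat12} measures matchings across the \emph{edges} of a decomposition tree. We measure fractional matchings across its \emph{nodes}. On an $n$-clique the two values are $\lceil n/3\rceil$ and $n/2$. Jeong, S{\ae}ther and Telle~\cite{JST} showed that minimum vertex covers of the edge cuts can be chosen consistently. Lemma~\ref{lmm:nested} is the analogue for our covers.

\paragraph*{Discovering a certificate}
Our outer algorithm follows the logic of greedy set cover and of Clarkson's sampling method~\cite{Cla95}. In place of samples it uses exact counts, obtained by differentiating a circuit~\cite{BS83}, as is done in probabilistic inference~\cite{Dar03}.

\paragraph*{Lower bounds}
Parity constraints and brambles were combined in~\cite{ABD07} to prove lower bounds for local consistency. Random restrictions that turn resolution width into length appear with parity gadgets in~\cite{Ben09}, and with sharper bounds in~\cite{ALN,dRFJNP}. We follow this pattern, but need a gadget whose number of valid encodings is close to the factor it contributes to the length. We build one from the order encoding~\cite{TTKB09}. Our bound for factorised representations uses random relations without large rectangles, as in~\cite{BV}. It reads a tree decomposition off a parse tree, as is done for monotone circuits in~\cite{KPR22} and, through games, for join outputs in~\cite{TV}.

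\section{Preliminaries}
\label{sec:prelim}

We recall the framework of~\cite{Tetris} in Sections~\ref{sec:boxes} and~\ref{sec:models}, and define the new width in Section~\ref{sec:width}.

\subsection{Gap boxes and certificates}
\label{sec:boxes}

The attributes are $V=[n]$, each with domain $\{0,1\}^d$. The query is fixed, and $\tO$ hides factors polynomial in $d$, of a degree that may depend on $n$. A (dyadic) \emph{interval} is the set of values that extend a given string of length at most $d$. The empty string $\lambda$ gives the whole domain. Two intervals are either nested or disjoint.

A \emph{box} $b=\langle b_1,\dots,b_n\rangle$ is a product of intervals, called its \emph{sides}. Its \emph{support} is $\{x: b_x\ne\lambda\}$. We write $\Lambda=\langle\lambda,\dots,\lambda\rangle$. Inclusions between intervals or boxes always refer to sets of points. Every box is contained in at most $(d+1)^n$ boxes. For a set $\cS$ of boxes, $Z(\cS)$ is the number of points in no box of $\cS$.

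\begin{defn}[Box cover problem~\cite{Tetris}]
The input is a set $\cB$ of boxes, accessed through an oracle. Given a point, the oracle returns in $\tO(1)$ time all boxes of $\cB$ that contain it. The task is to list the $Z=Z(\cB)$ uncovered points. We write $\cert$ for a smallest subset of $\cB$ with the same union as $\cB$.
\end{defn}

An instance of a natural join query $Q$ provides, for each relation, a set of gap boxes whose union is the complement of that relation. These boxes have side $\lambda$ on all attributes outside the relation. Evaluating $Q$ is the box cover problem for the set $\cB$ of all gap boxes.

The graph $G(Q)$ on $V$ joins two attributes if they occur in a common relation. The graph $G(\cS)$ joins two attributes if they occur in the support of a common box of $\cS$. Thus $G(\cS)\subseteq G(Q)$ whenever $\cS\subseteq\cB$.

\subsection{Resolution and factorised representations}
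\label{sec:models}

Suppose that two boxes have, on one attribute, sides that are the two halves of an interval $I$, and have nested sides on every other attribute. Their \emph{geometric resolvent} has side $I$ on that attribute and the smaller of the two sides elsewhere. A \emph{geometric refutation} of $\cB$ derives $\Lambda$ from $\cB$ by such steps.

For general resolution we view a point as $nd$ bits, and identify a clause with the subcube of points that falsify it. A \emph{general resolution refutation} of $\cB$ is a sequence of subcubes, called lines, that ends with the whole cube. Each line $S$ is a box of $\cB$, or else there are a bit $z$ and earlier lines $S_0,S_1$ with
\begin{equation}\label{eq:rule}
S\cap\{z=0\}\subseteq S_0\qquad\text{and}\qquad S\cap\{z=1\}\subseteq S_1 .
\end{equation}
The \emph{length} is the number of lines. This rule includes propositional resolution with weakening, and hence geometric resolution.

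A \emph{factorised representation} of a nonempty set of points is a circuit whose gates compute sets of assignments to bits. An input gate assigns $0$ or $1$ to a single bit. A union gate has two inputs over the same bits. A product gate has two inputs over disjoint sets of bits. The \emph{size} is the number of gates. This is the d-representation of~\cite{OZ15}, taken over bits; a representation over whole values converts to one over bits at the cost of a factor $O(d)$. Whole values would not do here, since an output can contain far more than $|\cert|$ distinct values.

\subsection{Fractional matching width}
\label{sec:width}

\begin{defn}[Fractional matching width]
A \emph{layout} of a graph $G=(V,E)$ is a tree $T$ that has every attribute as a leaf and has at least one further node. For a node $t$, let $E_t$ be the set of edges $xy\in E$ such that the path from $x$ to $y$ in $T$ contains $t$. A \emph{cover at $t$} is a vector $s\in[0,1]^V$ with
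\[
s_x+s_y\ge1\ \text{ for all } xy\in E_t,\qquad\text{and}\qquad s_t=1\ \text{ if } t\in V .
\]
Let $\tau(t)$ be the least weight $\sum_x s_x$ of a cover at $t$. Then
\[
\fmw(G)=\min_T\ \max_{t\in T}\ \tau(t).
\]
We abbreviate $\fmw(Q)=\fmw(G(Q))$ and $\fmw(\cS)=\fmw(G(\cS))$.
\end{defn}

At an attribute, $\tau=1$. At any other node, $\tau(t)$ is the fractional vertex cover number of $E_t$, which by duality is its fractional matching number. There is always an optimal cover with entries in $\{0,\frac12,1\}$~\cite{NT74}. Deleting edges of $G$ cannot increase $\fmw$. Layouts with $O(n)$ nodes suffice, since we may prune superfluous leaves and suppress nodes of degree two. So an optimal layout can be found in time depending only on $n$.

\begin{prop}[Values of the width]
\label{prop:values}
Let $G$ have at least one edge.
\begin{enumerate}
\item[(a)] Take a tree decomposition of $G$ with bags $\chi(t)$, and let $\sigma(t)$ be the set of vertices of $\chi(t)$ that also occur in another bag. Then $\fmw(G)\le\max_t(|\chi(t)|+|\sigma(t)|)/2$. In particular, $\fmw(G)\le\tw(G)+1$.
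\item[(b)] If every block of $G$ has at most $B$ vertices, then $\fmw(G)\le B/2$. In particular, $\fmw(G)\le n/2$.
\item[(c)] $\fmw(G)$ is at most the pathwidth of $G$.
\item[(d)] If $G$ contains an $m$-clique, then $\fmw(G)\ge m/2$. If $G$ contains a cycle of length at least $4$, then $\fmw(G)\ge2$.
\item[(e)] For every $w\ge2$, some graph of treewidth $w$ has $\fmw=w+1$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:values}. It follows that the width is $1$ for forests, $3/2$ for the other graphs whose only cycles are triangles, and at least $2$ for all remaining graphs.

\section{Upper Bounds}

In Sections~\ref{sec:slide}--\ref{sec:core} we are given an explicit set $\cS$ of boxes. We put $G=G(\cS)$, $\kappa=\fmw(G)$ and $M=\max\{1,|\cS|\}$. We let $k$ be the integer with $M<2^k\le2M$, so that $1\le k=O(d)$. Section~\ref{sec:outer} then deals with oracle access.

\subsection{Sliding covers}
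\label{sec:slide}

The definition of $\fmw$ chooses a cover at each node independently. We first make these choices consistent. Deleting a tree edge $tt'$ leaves two components, which we call the $t$-side and the $t'$-side.

\begin{lmm}[Optimal covers can be nested]
\label{lmm:nested}
Every layout has optimal covers $s^t$, one for each node $t$, such that $s^t_x\le s^{t'}_x$ whenever $tt'$ is a tree edge and $x$ is on its $t'$-side.
\end{lmm}

\begin{proof}
Among the finitely many families of half-integral optimal covers, take one that minimizes $\sum_{t,x}\mathrm{dist}_T(t,x)\,s^t_x$. Fix a tree edge $tt'$, and let $X$ be the set of attributes on its $t'$-side. Define $u'$ as the coordinatewise maximum of $s^t$ and $s^{t'}$ on $X$, and as their minimum outside $X$. Put $u=s^t+s^{t'}-u'$.

We check that $u'$ is a cover at $t'$. Every edge of $E_{t'}$ has an end in $X$. If both ends are in $X$, the edge is covered because $u'\ge s^{t'}$ on $X$. An edge $xy$ with $x\in X$ and $y\notin X$ lies in $E_t\cap E_{t'}$, and therefore
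\[
\max(s^t_x,s^{t'}_x)+\min(s^t_y,s^{t'}_y)\ge1 .
\]
If $t'$ is an attribute, then $t'\in X$ and $u'_{t'}=1$. By symmetry, $u$ is a cover at $t$.

The two weights have the same sum as before, so $u$ and $u'$ are both optimal. Replacing $(s^t,s^{t'})$ by $(u,u')$ puts the larger value of each coordinate $x$ at the node nearer to $x$. If $s^t_x>s^{t'}_x$ for some $x\in X$, this strictly decreases the minimized sum, a contradiction.
\end{proof}

\begin{lmm}[Levels]
\label{lmm:levels}
In $\tO(1)$ time we can construct a layout $T$ of $G$ with $O(k)$ nodes, a root $\rho\notin V$ with $E_\rho=\emptyset$, and integers $0\le a^t_x\le k$ such that:
\begin{enumerate}
\item[(L1)] $a^\rho_x=0$ and $a^x_x=k$ for all $x$, and $a^t_x+a^t_y\ge k$ for all $t$ and all $xy\in E_t$;
\item[(L2)] if $x$ is on the $t'$-side of a tree edge $tt'$, then $a^t_x\le a^{t'}_x\le a^t_x+1$;
\item[(L3)] $\sum_x a^t_x\le\kappa k+n$ for all $t$.
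\end{enumerate}
The childless nodes of $T$ are exactly the attributes.
\end{lmm}

\begin{proof}
Take an optimal layout and attach a new leaf $\rho$ to a node that is not an attribute. Root the tree at $\rho$, and delete all subtrees that contain no attribute. Apply Lemma~\ref{lmm:nested}. Optimality gives $s^\rho=0$.

Subdivide each tree edge $tt'$ into $k$ edges, and give the $j$th new node the vector $(1-j/k)s^t+(j/k)s^{t'}$. An edge of $G$ whose path passes through this node belongs to $E_t\cap E_{t'}$. So the vector is a cover there, of weight at most $\kappa$. Along the subdivided edge, every coordinate changes monotonically, in steps of at most $1/k$. Now set $a^t_x=\lceil k s^t_x\rceil$ at all nodes.
\end{proof}

For a node $t$, let $X_t$ be the set of attributes in the subtree rooted at $t$.

\subsection{Cells}

We next associate a partition of the space with every node $t$. For an attribute $x$ and an interval $I$, let
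\[
\cS_x(I)=\{b\in\cS : b_x\subsetneq I\}.
\]
Call $I$ \emph{heavy for $(t,x)$} if $|\cS_x(I)|\ge2^{k-a^t_x}$. For a point $p$, let $I^t_x(p)$ be the largest interval that contains $p_x$ and is not heavy for $(t,x)$.

\begin{defn}[Cells]
Let $H^t_y(p)$ be the set of intervals $J$ for which at least one of the following holds:
\begin{enumerate}
\item[(i)] $J$ is heavy for $(t,y)$;
\item[(ii)] for some $x<y$ with $xy\in E_t$, some box $b\in\cS_x(I^t_x(p))$ has $b_y\subsetneq J$.
\end{enumerate}
Let $c^t_y(p)$ be the largest interval that contains $p_y$ and is not in $H^t_y(p)$. The \emph{cell} of $p$ at $t$ is $c^t(p)=\langle c^t_1(p),\dots,c^t_n(p)\rangle$. We write $\cP_t$ for the set of cells at $t$.
\end{defn}

The set $H^t_y(p)$ is closed under enlarging intervals and contains no singleton. It depends on $p$ only through the intervals $I^t_x(p)$ with $x<y$. Since $c^t_x(p)\subseteq I^t_x(p)$, all points of $c^t(p)$ have the same intervals $I^t_x$, and hence the same cell. So $\cP_t$ partitions the space. Also $\cP_\rho=\{\Lambda\}$, because $|\cS|<2^k$ and $E_\rho=\emptyset$.

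A box $b$ is \emph{active in $c$ at $x$} if $b_x\subsetneq c_x$. A box that meets $c$ contains $c$ if and only if it is active at no attribute. For a tree edge $tt'$, a \emph{piece} is a nonempty intersection $c\cap c'$ with $c\in\cP_t$ and $c'\in\cP_{t'}$.

\begin{lmm}[Properties of cells]
\label{lmm:cells}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{Separation.} If $b\in\cS$ is active in $c\in\cP_t$ at $x$ and at $y$, possibly with $x=y$, then the path from $x$ to $y$ in $T$ avoids $t$.
\item[(b)] \emph{Nesting.} If $y$ is on the $t'$-side of a tree edge $tt'$, then $c^{t'}_y(p)\subseteq c^t_y(p)$ for all $p$.
\item[(c)] \emph{Size.} Each tree edge has $O(d^nM^\kappa)$ pieces. They can be listed, each with its two cells, in time $\tO(M^\kappa)$.
\end{enumerate}
\end{lmm}

\begin{proof}
(a) Let $c=c^t(p)$, and suppose that the path contains $t$. If $x=y$, then $t=x$ and $a^t_x=k$. As $c_x$ is not heavy, $\cS_x(c_x)$ is empty, a contradiction. Otherwise, say $x<y$. Both attributes are in the support of $b$, so $xy\in E_t$. We have $b_x\subsetneq c_x\subseteq I^t_x(p)$ and $b_y\subsetneq c_y$. Rule (ii) now gives $c_y\in H^t_y(p)$, again a contradiction.

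(b) It suffices to show that $H^t_y(p)\subseteq H^{t'}_y(p)$. For rule (i) this follows from $a^t_y\le a^{t'}_y$. For rule (ii), let $xy\in E_t$. Then $x$ is on the $t$-side, so $xy\in E_{t'}$ and $a^{t'}_x\le a^t_x$. Hence $I^t_x(p)\subseteq I^{t'}_x(p)$, and so $\cS_x(I^t_x(p))\subseteq\cS_x(I^{t'}_x(p))$.

(c) The sets $\cS_y(J)$ for intervals $J$ of a given size are disjoint. Hence at most $d\,2^{a^t_y}$ intervals satisfy (i). For each $x$ in (ii), (L1) gives
\[
|\cS_x(I^t_x(p))|<2^{k-a^t_x}\le2^{a^t_y},
\]
and each of these boxes contributes at most $d$ intervals. Thus $|H^t_y(p)|\le nd\,2^{a^t_y}$ for all $t$, $y$ and $p$.

Choose the sides of a piece $c^t(p)\cap c^{t'}(p)$ in the order $y=1,\dots,n$. The sides before $y$ determine $I^t_x(p)$ and $I^{t'}_x(p)$ for all $x<y$, and hence determine $H^t_y(p)$ and $H^{t'}_y(p)$. By the proof of (b), one of these two sets contains the other; call the larger one $H$. Side $y$ is one of the $|H|+1$ maximal intervals outside $H$. By (L2) and (L3), the number of pieces is at most
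\[
\prod_y\bigl(1+nd\,2^{a^t_y+1}\bigr)\le(3nd)^n\,2^{\kappa k+n}=O(d^nM^\kappa).
\]

To list the pieces, first store all nonzero values $|\cS_x(I)|$ in a search tree. Store also all tuples $(x,I,y,J)$ for which some box has $b_x\subsetneq I$ and $b_y\subsetneq J$. There are $O(d^2M)$ entries. Membership in $H^t_y(p)$, and hence the cell $c^t(p)$, can now be computed in $\tO(1)$ time. We follow the counting argument, finding the choices for each side by descending from $\lambda$ through $H$.
\end{proof}

\subsection{The core algorithm}
\label{sec:core}

Give each box $b\in\cS$ an indeterminate $z_b$, and define
\[
\Phi_\cS=\sum_{p}\ \prod_{b\in\cS:\ p\in b}z_b ,
\]
where $p$ ranges over all points. Setting every $z_b$ to $0$ gives $Z(\cS)$.

\begin{thm}[Explicit boxes]
\label{thm:core}
In time $\tO(M^{\fmw(\cS)})$ we can compute:
\begin{enumerate}
\item[(a)] an arithmetic circuit for $\Phi_\cS$ with additions, multiplications and integer constants;
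\item[(b)] if $Z(\cS)>0$, a factorised representation of the uncovered points, from which they can be listed in $\tO(1)$ time per point;
\item[(c)] if $Z(\cS)=0$, a geometric refutation of $\cS$.
\end{enumerate}
\end{thm}

\begin{proof}
For a box $c$ and $X\subseteq V$, let $c_X=\prod_{x\in X}c_x$. For $v\in c_X$, let $c[v]$ be the box obtained from $c$ by fixing the attributes in $X$ to $v$. Define
\[
F(X,c)=\sum_{v\in c_X}\ \prod_{b\in\cS:\ b\supseteq c[v],\ b\not\supseteq c}z_b .
\]
Then $\Phi_\cS$ is $F(X_\rho,\Lambda)$, multiplied by $z_\Lambda$ if $\Lambda\in\cS$. We claim that for every node $t$ and every $c\in\cP_t$,
\begin{align}
F(X_t,c)&=\text{the number of values in } c_t &&\text{if } t\in V,\label{eq:leaf}\\
F(X_t,c)&=\prod_{t'\text{ child of }t}F(X_{t'},c)&&\text{if } t\notin V,\label{eq:prod}\\
F(X_{t'},c)&=\sum_{\substack{c'\in\cP_{t'}\\ c'\cap c\ne\emptyset}}F(X_{t'},c')\prod_{\substack{b\in\cS\\ b\supseteq c\cap c',\ b\not\supseteq c}}z_b&&\text{for each child } t'\text{ of } t.\label{eq:sum}
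\end{align}

Equation \eqref{eq:leaf} holds because, by separation, no box is active in $c$ at $t$.

For \eqref{eq:prod}, fix $v\in c_{X_t}$. A box $b$ with $b\supseteq c[v]$ and $b\not\supseteq c$ is active at a nonempty subset of $X_t$. By separation, this subset lies in $X_{t'}$ for a single child $t'$. So $b\supseteq c[v|_{X_{t'}}]$ for this child and for no other. Conversely, a box that contains some $c[v|_{X_{t'}}]$ contains $c[v]$. Thus the summand of $v$ factors over the children.

For \eqref{eq:sum}, put $X=X_{t'}$. By nesting, a piece $c\cap c'$ has the sides of $c'$ on $X$ and the sides of $c$ elsewhere. The pieces partition $c$, so the sets $c'_X$ partition $c_X$. Fix $c'$ and $v\in c'_X$. Among the boxes in the summand of $v$ in $F(X,c)$, those containing $c\cap c'$ give exactly the product displayed in \eqref{eq:sum}. It remains to show that
\[
b\supseteq c[v]\ \text{ and }\ b\not\supseteq c\cap c'\qquad\Longleftrightarrow\qquad b\supseteq c'[v]\ \text{ and }\ b\not\supseteq c' .
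\]
Either condition makes $b$ active in $c'$ at some $x\in X$, and this implies both non-containments. By separation at $t'$, the box $b$ is then not active in $c'$ at any $y\notin X$. For such $y$ we have $c_y\subseteq c'_y$, so $b_y\supseteq c_y$ if and only if $b_y\supseteq c'_y$. This proves the equivalence, and the claim.

(a) The recurrences form a circuit. There are $O(k)$ tree edges. Each piece contributes one term of \eqref{eq:sum}, with at most $(d+1)^n$ indeterminates. We find these by looking up in $\cS$ every box that contains the piece. Lemma~\ref{lmm:cells}(c) gives the time bound.

(b) Set every $z_b$ to $0$, and let $U(X,c)$ be the set of $v$ whose summand in $F(X,c)$ is $1$. Since $\Lambda\notin\cS$, the uncovered points form $U(V,\Lambda)$. We proved the recurrences summand by summand, so they also describe these sets. Equation \eqref{eq:leaf} gives an interval, which takes $O(d)$ gates. Equation \eqref{eq:prod} gives a Cartesian product. Equation \eqref{eq:sum} gives the disjoint union of the sets $U(X_{t'},c')$ whose accompanying product has no factor. Discard all empty sets, working bottom-up. A point now corresponds to a unique top-down choice of one cell per node of $T$, and no choice leads to a dead end. Backtracking lists the points in $\tO(1)$ time each.

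(c) We may assume that $\Lambda\notin\cS$, so $U(X_\rho,\Lambda)=\emptyset$. Working bottom-up, we derive a box containing each $c\in\cP_t$ with $U(X_t,c)=\emptyset$. For such a cell, $t\notin V$ and $U(X_{t'},c)=\emptyset$ for some child $t'$. By \eqref{eq:sum}, each piece $c\cap c'$ lies in a box of $\cS$ or has $U(X_{t'},c')=\emptyset$. In both cases we already have a box containing it.

These pieces arise from $c$ by repeated halving. Go through $y\in X_{t'}$ in increasing order, and halve side $y$ as long as it belongs to $H^{t'}_y(p)$. This set is the same for all $p$ in the current box, whose earlier sides are already those of a piece. Now undo the halvings. Suppose we have boxes containing the two halves of a box $e$. Either one of them contains $e$, or their geometric resolvent exists and contains $e$. So we use at most one resolution per piece. At the root we obtain $\Lambda$.
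\end{proof}

\subsection{The outer algorithm}
\label{sec:outer}

With oracle access we must discover a good set of boxes. Loading them one probe at a time would force too many rebuilds of the circuit. Instead, in each round we load every box that covers a noticeable fraction of what is still uncovered.

Let $G$ be a graph on $V$, let $r\ge1$, and let $\cA$ be a set of boxes with $G(\cA)\subseteq G$ and $Z(\cA)>0$. A box is \emph{$(G,r,\cA)$-large} if its support is a clique of $G$ and it contains at least $Z(\cA)/r$ of the points not covered by $\cA$. It need not belong to $\cB$.

\begin{lmm}[Finding large boxes]
\label{lmm:large}
There are at most $(d+1)^nr$ large boxes, and they can be listed in time $\tO((|\cA|+r)^{\fmw(G)})$.
\end{lmm}

\begin{proof}
The count holds because each point lies in $(d+1)^n$ boxes. The box $\Lambda$ is large, and so is every box that contains a large box. We can therefore find the large boxes in $nd$ stages, by the total length of their strings. In each stage, the candidates are the boxes outside $\cA$ whose support is a clique and which arise by halving one side of a large box from the previous stage. They form a set $\mathcal D$ of size $\tO(r)$.

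Build the circuit for $\Phi=\Phi_{\cA\cup\mathcal D}$ by Theorem~\ref{thm:core}(a). Set the indeterminates of $\cA$ to $0$ and those of $\mathcal D$ to $1$. For $b\in\mathcal D$, the value of $\partial\Phi/\partial z_b$ there is the number of points of $b$ not covered by $\cA$. By the Baur--Strassen theorem~\cite{BS83}, all first partial derivatives of a division-free circuit can be evaluated with a number of ring operations linear in its size. The results are at most $2^{nd}$, so we may compute modulo $2^{nd+1}$, at cost $\tO(1)$ per operation. The value of $\Phi$ itself is $Z(\cA)$.
\end{proof}

To test whether a box belongs to $\cB$, we query the oracle at any one of its points. This gives Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Listing the points not covered by $\cB$}
\label{alg}
\begin{algorithmic}[1]
\For{$\beta=2,4,8,\dots$}
  \For{each graph $G$ on $V$}
    \State $r\gets\lfloor\beta^{1/\fmw(G)}\rfloor$;\quad $\cA\gets\emptyset$
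    \For{$nd+1$ rounds}
      \If{$Z(\cA)>0$}
        \State add to $\cA$ all $(G,r,\cA)$-large boxes that belong to $\cB$
      \EndIf
    \EndFor
    \If{$Z(\cA)\le\beta$}\label{ln:test}
      \State list the points not covered by $\cA$, and query the oracle at each
      \State report those for which it returns no box, and stop
    \EndIf
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}[Main theorem]
\label{thm:main}
For every fixed $n$, Algorithm~\ref{alg} solves the box cover problem deterministically in time
\[
\tO\Bigl(\min_{\cC\subseteq\cB}\ \bigl\{|\cC|^{\fmw(\cC)}+Z(\cC)\bigr\}\Bigr).
\]
\end{thm}

\begin{proof}
The output is correct because $\cA\subseteq\cB$ at all times. By Lemma~\ref{lmm:large}, $|\cA|=\tO(r)$. So by that lemma and Theorem~\ref{thm:core}, the work for one pair $(\beta,G)$ is $\tO(r^{\fmw(G)}+\beta)=\tO(\beta)$, including any listing. There are $O(1)$ graphs, and $\beta$ doubles. It therefore suffices to bound the last value of $\beta$.

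Fix $\cC\subseteq\cB$. Consider the iteration with $G=G(\cC)$ and the first $\beta\ge\max\{(2|\cC|)^{\fmw(\cC)},\,2Z(\cC)\}$. Then $r\ge2|\cC|$. Suppose that a round begins with $Y>0$ uncovered points. A point that is still uncovered after the round is either not covered by $\cC$, or lies in a box of $\cC$ that was not large. Such a box has a clique as its support, so it contained fewer than $Y/r$ uncovered points. Hence after the round
\[
Z(\cA)\le Z(\cC)+|\cC|\cdot Y/r\le Z(\cC)+Y/2 .
\]
Initially $Y=2^{nd}$. After $nd+1$ rounds we have $Z(\cA)\le2Z(\cC)+\frac12$. Since $Z(\cA)$ is an integer, $Z(\cA)\le2Z(\cC)\le\beta$. So the algorithm stops in this iteration at the latest.
\end{proof}

\begin{cor}[$\tO(|\cert|^{\fmw}+Z)$-runtime for every query]
\label{cor:join}
Every fixed join query $Q$ can be evaluated in time $\tO(|\cert|^{\fmw(Q)}+Z)$. If the output is empty, a geometric refutation can be found in time $\tO(|\cert|^{\fmw(Q)})$. If it is not, it has a factorised representation of size $\tO(1+|\cert|^{\fmw(Q)})$.
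\end{cor}

\begin{proof}
Take $\cC=\cert$ in Theorem~\ref{thm:main}, and use $\fmw(\cert)\le\fmw(Q)$. For a refutation, change the test in line~\ref{ln:test} to $Z(\cA)=0$. The same analysis applies, since $Z(\cert)=0$. Then apply Theorem~\ref{thm:core}(c) to $\cA$. The last statement is Theorem~\ref{thm:core}(b) for $\cS=\cert$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

Throughout this section $Q$ is an arbitrary join query, $G=G(Q)$, and $\kappa=\fmw(Q)$. We first relate $\kappa$ to the treewidth of an auxiliary graph. We then place hard constraints on that graph.

\subsection{Cutting attributes into segments}
\label{sec:segments}

Fix an integer $L\ge2$. The graph $\Gamma$ has vertex set $V\times[L]$, and we call its vertices \emph{segments}. Any two segments of the same attribute are adjacent. For each edge $xy$ of $G$, the segments $(x,i)$ and $(y,j)$ are adjacent if $i+j\le L+1$. There are no other edges.

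\begin{lmm}[Treewidth of the segment graph]
\label{lmm:gamma}
$\tw(\Gamma)+1\ge L\kappa$.
\end{lmm}

\begin{proof}
Take an optimal tree decomposition of $\Gamma$, with bags $\chi(t)$. The clique $\{x\}\times[L]$ lies in the bag of some node $h(x)$. Attaching each attribute $x$ as a leaf to $h(x)$ gives a layout of $G$. At these leaves, $\tau=1\le(\tw(\Gamma)+1)/L$.

At any other node $t$, let $\ell_x$ be the largest $\ell\ge0$ such that $(x,1),\dots,(x,\ell)$ all lie in $\chi(t)$. Suppose that $xy\in E_t$ and $\ell_x+\ell_y<L$. Then $(x,\ell_x+1)$ and $(y,\ell_y+1)$ are adjacent, and neither is in $\chi(t)$. The nodes whose bags contain at least one of them form a subtree. It contains $h(x)$ and $h(y)$, and therefore $t$, a contradiction. So $(\ell_x/L)_{x\in V}$ is a cover at $t$, of weight at most $|\chi(t)|/L$.
\end{proof}

Constraints on $\Gamma$ translate into boxes as follows. Let each segment hold one of $K$ code words of a common length. The value of attribute $x$ is the concatenation of its segments $(x,1),\dots,(x,L)$. Suppose that an edge of $\Gamma$ forbids some pairs of code words on its two ends. We create one box for each way to fix these two segments to a forbidden pair, together with all segments that precede them in their attributes. At most $L+1$ segments are fixed, so there are $O(K^{L+1})$ such \emph{constraint boxes} in total.

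The support of each box is a vertex or an edge of $G$. We assign the box to a relation of $Q$ that contains its support, and let each relation be the complement of its boxes. This yields an instance of $Q$.

\subsection{Limitations of general resolution}

\begin{thm}[General resolution needs exponent $\fmw$]
\label{thm:res}
For every join query $Q$ and every $\epsilon>0$, there are instances of $Q$ with empty output, arbitrarily large $|\cert|$ and $d=O(\log|\cert|)$, on which every general resolution refutation has length at least $|\cert|^{\fmw(Q)-\epsilon}$. All their gap boxes have supports of size at most $2$. The constant in the bound on $d$ depends on $Q$ and $\epsilon$.
\end{thm}

\begin{proof}
Let $\omega=\tw(\Gamma)$. By the theorem of Seymour and Thomas~\cite{ST93}, $\Gamma$ has a bramble of order $\omega+1$. This is a family $\cF$ of nonempty connected vertex sets with two properties. Any two members intersect or are joined by an edge, and every set of at most $\omega$ vertices is disjoint from some member. Fix a segment $u_0$ in a member of $\cF$.

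\medskip\noindent\textbf{The instance.}
A $0/1$ labeling of the edges at a segment $u$ is \emph{legal} if its sum is odd when $u=u_0$, and even otherwise. Put $q=2^{nL}$. Every segment has between $1$ and $q$ legal labelings. Fix a surjection $\phi_u$ from $\mathbb Z_q$ onto the legal labelings at $u$.

Let $m\ge3$ and $r\ge1$ be integers. A \emph{digit} is a number $j\in\{0,\dots,qm-1\}$, written as $1^j0^{qm-j}$. A code word is a sequence of $r$ digits. So $K=(qm)^r$ and $d=Lrqm$. A code word in segment $u$ \emph{encodes} the labeling $\phi_u(\sigma)$, where $\sigma$ is the sum of its digits modulo $q$. Each edge $uv$ of $\Gamma$ forbids the pairs of code words whose labelings disagree on $uv$.

The set $\cB$ consists of the resulting constraint boxes, together with \emph{format boxes} that exclude invalid values. For each attribute, there is one format box for each minimal string that is not a prefix of a sequence of $L$ code words. There are at most $ndK^L$ format boxes, each supported on one attribute. Hence $|\cB|=O(K^{L+1})$ as $r\to\infty$ with $L$ and $m$ fixed.

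An uncovered point would give a labeling of all edges of $\Gamma$ that is legal at every segment. Adding the local sums would count each edge twice and yet give an odd total. So the output is empty.

\medskip\noindent\textbf{Random windows.}
Divide the digit values into $m$ \emph{windows} of $q$ consecutive numbers. For each of the $nLr$ digit positions, choose a window independently and uniformly. Let $\Omega$ be the set of points in which every position holds a digit from its chosen window.

Bit $i$ of digit $j$ is $1$ exactly when $j\ge i$. So the digits that a subcube $S$ allows at a given position form a range of consecutive numbers. Say that $S$ \emph{cuts} the position if it allows some, but not all, digits of the chosen window. At most two windows have this property, so this happens with probability at most $2/m$. Say that $S$ \emph{pins} a segment if it cuts all $r$ of its positions, and let $P(S)$ be the set of pinned segments. By independence and a union bound over sets of segments,
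\[
\Pr\bigl[\,|P(S)|\ge\omega\,\bigr]\le2^{nL}(2/m)^{r\omega}.
\]
Suppose that some refutation has length less than $2^{-nL}(m/2)^{r\omega}$. Then we can fix the windows so that $|P(S)|<\omega$ for every line $S$. We derive a contradiction.

\medskip\noindent\textbf{Walking through the refutation.}
Call a line $S$ \emph{good} if there exist
\begin{itemize}
\item a member $W\in\cF$ disjoint from $P(S)$, and a segment $u\in W$;
\item a point $p\in S\cap\Omega$ and a labeling $f$ of all edges of $\Gamma$, such that in $p$ each segment $v\ne u$ encodes the restriction of $f$ to the edges at $v$.
\end{itemize}
Such an $f$ is legal at every $v\ne u$, and hence illegal at $u$.

The last line pins nothing, and it is good with $u=u_0$ and $f=0$. No box of $\cB$ is good. Indeed, a format box misses $\Omega$. A constraint box for an edge $vv'$ that meets $\Omega$ pins both $v$ and $v'$. If it were good, then $u\notin\{v,v'\}$, so the two encoded labelings would agree on $vv'$. But the box fixes a forbidden pair.

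It remains to show that a good line $S$ derived by \eqref{eq:rule} has a good premise, since then there can be no first good line. Let $W,u,p,f$ witness that $S$ is good, and let $v^*$ be the segment containing the bit $z$. The set $P(S)\cup\{v^*\}$ has at most $\omega$ elements, so some $W'\in\cF$ avoids it. Choose $u'\in W'$ and a simple path from $u$ to $u'$ inside the connected set $W\cup W'$. Flip $f$ on the edges of this path. The new labeling $f'$ is legal everywhere except at $u'$.

No segment on the path is pinned by $S$, so each has a position that $S$ does not cut. Since $p\in S\cap\Omega$, the line $S$ allows the entire window there. A window contains every residue modulo $q$. Changing only these positions, we therefore obtain $p'\in S\cap\Omega$ in which every segment other than $u'$ encodes the restriction of $f'$.

Let $i$ be the value of $z$ in $p'$. Then $p'\in S\cap\{z=i\}\subseteq S_i$. At every position outside $v^*$, the line $S_i$ allows all digits that $S$ allows, and $S$ allows the digit of $p'$. So if $S_i$ cuts such a position, then $S$ does too. Hence $P(S_i)\subseteq P(S)\cup\{v^*\}$, and $W',u',p',f'$ witness that $S_i$ is good.

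\medskip\noindent\textbf{Parameters.}
By Lemma~\ref{lmm:gamma}, every refutation has length at least $2^{-nL}(m/2)^{r(L\kappa-1)}$. On the other hand, $|\cert|\le|\cB|=O((qm)^{r(L+1)})$. We may assume $\epsilon<1$. Choose first $L$ and then $m$ so large that
\[
\frac{L\kappa-1}{L+1}\cdot\frac{\log(m/2)}{\log(qm)}>\kappa-\epsilon .
\]
The length bound follows for all large $r$. Finally, Corollary~\ref{cor:join} gives a refutation of length $d^{O(1)}|\cert|^\kappa$, while $d=O(r)$ and every refutation has length $2^{\Omega(r)}$. So $|\cert|=2^{\Omega(r)}$ and $d=O(\log|\cert|)$.
\end{proof}

With Proposition~\ref{prop:values}, this shows that general resolution cannot lower the exponent $n/2$ for cliques. Nor can it lower the exponent $w+1$ for all queries of a given treewidth $w\ge2$.

\subsection{Limitations of factorised representations}

Random constraints on $\Gamma$ give the corresponding bound for nonempty outputs. The proof is in Appendix~\ref{app:fact}.

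\begin{thm}[Factorised representations need exponent $\fmw$]
\label{thm:fact}
For every join query $Q$ and every $\epsilon>0$, there are instances of $Q$ with nonempty output, arbitrarily large $|\cert|$ and $d=O(\log|\cert|)$, on which every factorised representation of the output has size at least $|\cert|^{\fmw(Q)-\epsilon}$.
\end{thm}

\section{Conclusion}

Fractional vertex covers of the edges separated by a layout give a join algorithm whose certificate exponent is optimal, query by query, for resolution and for factorised representations. Three questions remain. Our lower bounds lose an $\epsilon$ in the exponent, so they do not exclude general refutations of length $o(|\cert|^{n/2})$ when $d$ is logarithmic. We have not tried to reduce the polylogarithmic factors, which would matter in practice. Finally, one may ask for which queries algebraic methods, such as fast matrix multiplication, can list the output with an exponent below $\fmw$.

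\appendix

\section{Omitted details from Section~\ref{sec:prelim}}
\label{app:values}

\begin{proof}[Proof of Proposition~\ref{prop:values}]
Since $G$ has an edge, all the claimed upper bounds are at least $1$. So in (a)--(c) we need only consider nodes that are not attributes.

(a) Attach each attribute as a leaf to a node whose bag contains it. Let $xy\in E_t$, and suppose that $x\notin\chi(t)$. Then all bags containing $x$ lie in one component of $T-t$, and one of them contains $y$. The leaf $y$ is attached outside this component, so $y\in\chi(t)$, and hence $y\in\sigma(t)$. Thus every edge of $E_t$ lies within $\chi(t)$ or has an end in $\sigma(t)$. Put weight $1$ on $\sigma(t)$ and weight $\frac12$ on the rest of $\chi(t)$.

(b) Create a node $t_x$ for each attribute $x$, and attach the leaf $x$ to it. Create a node for each block, and join it to $t_x$ for every $x$ in the block. This gives a forest. Connect its components through one new node, using a non-attribute node of each. No edge of $G$ passes through the new node. At $t_x$, weight $1$ on $x$ is a cover. At the node of a block, $E_t$ is the edge set of the block, and weight $\frac12$ on its vertices is a cover.

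(c) Let $p$ be the pathwidth. By~\cite{Kin92}, the vertices have an order $v_1,\dots,v_n$ in which each set
\[
S_i=\{v_j : j\le i\text{ and } v_j\text{ has a neighbor after } v_i\}
\]
has size at most $p$. Take a path $t_1,\dots,t_n$ and attach $v_i$ to $t_i$. The edges of $E_{t_i}$ are those at $v_i$ and those that jump over $v_i$. If $v_i$ has a later neighbor, then $S_i$ covers them. Otherwise $S_{i-1}$ does, where $S_0=\emptyset$.

(d) The claim for cliques is trivial when $m\le2$. Fix a layout and a set of $m\ge3$ attributes. Let $t$ be a centroid for this set, so that each component of $T-t$ contains at most $m/2$ of its members. Then $t$ is not an attribute.

Suppose that the set is a clique. Number its members by $\mathbb Z_m$ so that those in each component are consecutive. Then $i$ and $i+\lfloor m/2\rfloor$ lie in different components. So every cover at $t$ has $s_i+s_{i+\lfloor m/2\rfloor}\ge1$. Summing over $i$ gives $\tau(t)\ge m/2$.

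Suppose instead that the set is the vertex set of a cycle and $m\ge4$. If $E_t$ did not contain two disjoint edges of the cycle, then all its cycle edges would share a vertex. The other $m-1>m/2$ vertices would then lie in one component of $T-t$, which is impossible. So $\tau(t)\ge2$.

(e) We use a variant of a graph from~\cite{Tetris}. Take $w+1$ \emph{primary} vertices. For each pair of them, add $4(w+1)$ vertices adjacent to exactly that pair. One bag of primary vertices, with bags of size three attached to it, shows that $\tw\le w$. The graph has a $K_{w+1}$ minor, so $\tw=w$.

Suppose that some layout has $\tau(t)<w+1$ at every node, and take half-integral optimal covers. At each node $t$, some primary vertex $\pi(t)$ has weight at most $\frac12$. In particular $\pi(t)\ne t$. Each edge of $E_t$ at $\pi(t)$ has weight at least $\frac12$ on its other end, so there are fewer than $2(w+1)$ such edges.

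Let each node $t$ select the first tree edge on the path from $t$ to $\pi(t)$. A tree has more nodes than edges, so some edge $tt'$ is selected by both ends. Then $\pi(t)$ and $\pi(t')$ are on opposite sides of $tt'$. Each of their $4(w+1)$ common neighbors is joined to one of them by an edge between the two sides, and such an edge lies in $E_t\cap E_{t'}$. This contradicts the count above. So $\fmw\ge w+1$, and (a) gives equality.
\end{proof}

\section{Omitted details from Section~\ref{sec:lower}}
\label{app:fact}

\begin{proof}[Proof of Theorem~\ref{thm:fact}]
We use the construction of Section~\ref{sec:segments} with all strings of length $r$ as code words. Thus $K=2^r$ and $d=Lr$.

\medskip\noindent\textbf{The instance.}
Put $\delta=1/(4|E(\Gamma)|)$ and $\theta=\lceil5r/\delta\rceil$. On each edge of $\Gamma$, forbid each pair of code words independently with probability $\delta$. Let $\mathcal O$ be the output. For large $r$, the following two properties hold together with positive probability.
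\begin{enumerate}
\item[(R1)] $|\mathcal O|\ge K^{nL}/2$.
\item[(R2)] Split the $2r$ bits of any edge of $\Gamma$ into two parts, and choose $\theta$ distinct assignments to each part. Then one of the $\theta^2$ combinations is forbidden.
\end{enumerate}
Indeed, the expected fraction of covered points is at most $1/4$. So (R1) holds with probability at least $1/2$, by Markov's inequality. Property (R2) fails with probability at most $|E(\Gamma)|\,2^{2r}\,2^{4r\theta}e^{-\delta\theta^2}$, which tends to $0$. Fix an instance with both properties, and a factorised representation of $\mathcal O$ with $N$ gates.

\medskip\noindent\textbf{Parse trees.}
Let $A_g$ be the set computed at gate $g$. Let $B_g$ be the set of assignments $\gamma$ to the remaining bits such that $A_g\times\{\gamma\}\subseteq\mathcal O$.

Fix $p\in\mathcal O$. Starting from the output gate, follow both inputs of each product gate. At each union gate, follow one input that contains the restriction of $p$. The result is a tree. For adjacent nodes $t,t'$ of this tree, put $D(t,t')=A_{t'}$ if $t'$ is a child of $t$, and $D(t,t')=B_t$ if $t'$ is its parent. Let $R_t$ be the product of the sets $D(t,t')$ over the at most three neighbors $t'$ of $t$. If $t$ is an input gate, include the singleton $A_t$ as a further factor. The definitions of the gates give, for all adjacent $t,t'$:
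\begin{enumerate}
\item[(F1)] $D(t,t')\times D(t',t)\subseteq\mathcal O$;
\item[(F2)] $D(t',t)$ contains the product of the factors of $R_t$ other than $D(t,t')$.
\end{enumerate}
By (F2) and induction from the output gate, each set $D(t,t')$ contains the corresponding restriction of $p$. So these sets are nonempty, and $p\in R_t$. The set $R_t$ is determined by the gate $t$ and, for a union gate, by the input followed. Hence at most $2N$ sets $R_t$ arise over all $p$.

\medskip\noindent\textbf{A tree decomposition.}
For a segment $u$, write $t\to_u t'$ if the members of $D(t,t')$ have at least $\theta$ distinct restrictions to the bits of $u$. These arrows obey two rules.
\begin{itemize}
\item If $t\to_u t'$, then $t''\to_u t$ for every other neighbor $t''$ of $t$. This follows from (F2).
\item If $u=v$ or $uv\in E(\Gamma)$, then $t\to_u t'$ and $t'\to_v t$ cannot both hold. This follows from (F1) and (R2). When $u=v$, apply (R2) to any edge at $u$.
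\end{itemize}
Let $\chi(t)$ be the set of segments $u$ such that no $u$-arrow leaves $t$, and let $T_u=\{t:u\in\chi(t)\}$. By the second rule, a walk along $u$-arrows never turns back, so $T_u$ is nonempty. By the first rule, if $t\to_u t'$, then all of $T_u$ lies on the $t'$-side. Hence $T_u$ is connected.

Suppose that $uv\in E(\Gamma)$ and $T_u\cap T_v=\emptyset$. Take a tree edge $tt'$ with $T_u$ on its $t'$-side and $T_v$ on its $t$-side. Then $t\to_u t'$ and $t'\to_v t$, contrary to the second rule. So the bags $\chi(t)$ form a tree decomposition of $\Gamma$.

\medskip\noindent\textbf{Counting.}
By Lemma~\ref{lmm:gamma}, some node $t$ has $|\chi(t)|\ge L\kappa$. Each segment in $\chi(t)$ takes at most $\theta^3$ values in $R_t$, so $|R_t|\le\theta^{3nL}K^{nL-L\kappa}$. Thus every $p\in\mathcal O$ lies in one of at most $2N$ sets of at most this size. By (R1),
\[
N\ge\frac{K^{L\kappa}}{4\,\theta^{3nL}} .
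\]
Here $\theta=O(\log K)$ and $|\cert|=O(K^{L+1})$. Assume $\epsilon<1$, choose $L$ with $L\kappa/(L+1)>\kappa-\epsilon$, and let $r\to\infty$. This gives the size bound. Comparing the displayed inequality with Corollary~\ref{cor:join} shows that $|\cert|=2^{\Omega(r)}$, so $d=O(\log|\cert|)$.
\end{proof}

\end{document}
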